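# From Noise to Rank: A Closed-Form Law for Stochastic Collapse in Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient noise can switch off directions in a neural network, leaving a solution of lower rank than the architecture allows. Even in two-layer linear networks, it has been unclear how many directions remain. Earlier analyses either show that a determinant vanishes, or assume that the modes of the task evolve independently. Here we determine the surviving rank for the diffusion model of label-noise training with whitened inputs and equal input and output dimension $n$. The Riccati structure of $\lambda$-balanced networks persists under noise, and reduces the question, for generic initializations of any scale, to the Lyapunov spectrum of a linear equation. We then compute this spectrum for an arbitrary task. Up to $o(n)$, the surviving rank is the solution of two scalar equations in the task's singular values, the noise level and the weight decay. The law gives explicit conditions for recovering the rank of a teacher and for retaining full rank. It also shows that more noise can increase the rank.

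## 1 Introduction

Stochastic training changes which solutions a network can keep. The noise is multiplicative: it vanishes on units that are switched off, and it can hold them at zero even when the gradient would revive them. This is one proposed reason why large learning rates produce simple networks (Chen et al., 2023).

**Independent modes.** Suppose that the weights and the noise are both aligned with the singular vectors of the task. A linear network then splits into scalar problems, and a mode survives exactly when its singular value exceeds half the noise variance (Chen et al., 2023). In particular, every mode absent from the task disappears.

**Interacting modes.** Label noise is not aligned with the task. Varre et al. (2024) showed that it drives the determinant of the weight Gram matrix to zero, and that the singular values repel each other. A vanishing determinant, however, does not distinguish the loss of one direction from the loss of all of them.

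This leaves a quantitative question: *given a task and a noise level, what rank does training select?* We answer it using the idea of Dominé et al. (2025), who solved noiseless gradient flow by observing that an isotropic imbalance between the layers merely shifts a matrix Riccati equation. Under label noise the imbalance is no longer conserved. In square networks, however, it shrinks by a deterministic scalar factor, and this is enough.

**Our contributions.**

- We solve the noisy dynamics exactly for $\lambda$-balanced initializations. For generic initializations, we reduce the surviving rank to a linear problem (Section 4).
- We solve that problem for every task spectrum as the dimension grows. This gives our main result, a closed-form law for the rank and for the average nuclear norm (Section 5).
- We derive thresholds for rank recovery and for the loss of full rank, and show that the rank is not monotone in the noise (Section 6).

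## 2 Related Work

**Linear networks.** The Riccati approach is due to Fukumizu (1998). It was developed by Braun et al. (2022) and extended to $\lambda$-balanced weights by Dominé et al. (2025). These works concern noiseless training.

**Noise and rank.** Vanishing label noise induces a flow that reduces sharpness (Blanc et al., 2020; Li et al., 2022; see arXiv:2612.13581 for matrix sensing). That limit cannot see singular values whose size is comparable to the noise. At positive noise, Pillaud-Vivien et al. (2022) treat diagonal networks, and Corlouer et al. (2026) derive modewise equations under balance and alignment assumptions. Ziyin et al. (2023) describe the attraction of saddles by Lyapunov exponents and estimate the rank with a diagonal approximation. The noise-induced drift of the imbalance was identified by Ziyin et al. (2024). We assume neither alignment nor balance.

**Lyapunov spectra.** Kalman filter covariances obey Riccati equations and collapse onto the directions with nonnegative Lyapunov exponents (Bocquet et al., 2017). Our reduction carries this mechanism over to unbalanced networks, whose dynamics are not Riccati. Explicit Lyapunov spectra are known for rotation-invariant products (Newman, 1986; Kargin, 2008), but the task breaks that invariance. Our equations have the form of the gap equations of Bardeen et al. (1957). One of our test functions is modelled on their trial states, and the other on the determinant optimization of Barthe (1998).

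## 3 Preliminaries

Consider the network $\hat y=W_2W_1x$, with $W_1\in\mathbb R^{h\times n}$ and $W_2\in\mathbb R^{n\times h}$, and write $W=W_2W_1$. It is trained on $N$ examples with the squared loss, learning rate $\eta$ and weight decay $\omega\ge0$. At each step the labels receive fresh Gaussian noise of variance $\zeta^2$.

Let $M$ be the input-output correlation matrix, which we call the teacher, with singular values $s_1\ge\dots\ge s_n$. For whitened inputs, the standard diffusion model is the Itô equation

$$
\begin{aligned}
dW_1&=W_2^T\big((M-W)\,dt+\sigma\,dB\big)-\omega W_1\,dt,\\
dW_2&=\big((M-W)\,dt+\sigma\,dB\big)W_1^T-\omega W_2\,dt.
\end{aligned}\tag{1}
$$

Here $B$ is an $n\times n$ matrix of independent Brownian motions and $\sigma^2=\eta\zeta^2/N>0$. Define

$$
\theta=n\sigma^2,\qquad c=\omega+\theta/2,
$$

and

$$
Q=\begin{pmatrix}W_1^T\\W_2\end{pmatrix},\qquad 
J=\begin{pmatrix}-I&0\\0&I\end{pmatrix},\qquad 
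K(A)=\begin{pmatrix}0&A^T\\A&0\end{pmatrix}.
$$

The imbalance is $\Delta=Q^TJQ=W_2^TW_2-W_1W_1^T$. We write $s_k(A)$ for the $k$-th largest singular value of $A$, padded with zeros. The symbols $\|\cdot\|$ and $\|\cdot\|_*$ denote the operator and nuclear norms.

## 4 Exact Noisy Dynamics

**Assumptions.**

- **A1** (*Whitened input*). The input covariance is $I$.
- **A2** (*Dimensions*). The input and output dimensions both equal $n\ge2$.
- **A3** (*Generic imbalance*). $\operatorname{rank}\Delta(0)\ge n$.

For $h\ge n$, A3 holds almost surely under Gaussian initialization of any scale. It also holds for every $\lambda$-balanced initialization, $\Delta(0)=\lambda I$, with $\lambda\ne0$.

**Lemmas and definitions.** Put $dF=K(M\,dt+\sigma\,dB)-\omega I\,dt$.

**Lemma 4.1.** *Under A1 and A2, equation (1) has a global solution, and*

$$
\Delta(t)=e^{-2ct}\Delta(0),\qquad 
dQ=dF\,Q-\tfrac12QQ^TQ\,dt+\tfrac12JQ\Delta\,dt.\tag{2}
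$$

*If $\Delta(0)=\lambda I$, let $G_\lambda$ solve $dG_\lambda=(dF+\frac\lambda2e^{-2ct}J\,dt)G_\lambda$ with $G_\lambda(0)=I$. Then, with $Q_0=Q(0)$,*

$$
QQ^T(t)=G_\lambda Q_0\Big[I+Q_0^T\Big(\int_0^tG_\lambda^TG_\lambda\,ds\Big)Q_0\Big]^{-1}Q_0^TG_\lambda^T .
$$

Since the shift decays, long-time behavior should be governed by the linear flow $G(t,s)$ of $dG=dF\,G$. Let $\gamma_1\ge\dots\ge\gamma_{2n}$ be its Lyapunov exponents, and set

$$
r=\#\{k:\gamma_k\ge0\}.
$$

The flow satisfies $G^TJG=e^{-2c(t-s)}J$. Hence $\gamma_{2n+1-k}=-2c-\gamma_k$, and so $r\le n$.

**Theorem 4.2.** *Under A1–A3, the following hold almost surely.*

1. *$s_{r+1}(W(t))$ tends to zero exponentially, whereas $t^{-1}\log s_k(W(t))\to0$ for $k\le r$.*
2. *$T^{-1}\int_0^T\|W(t)\|_*\,dt\to\gamma_1+\dots+\gamma_r$.*
3. *If $\gamma_k>0$, the upper limit of the fraction of time during which $s_k(W(t))<\varepsilon$ tends to zero with $\varepsilon$.*

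We therefore call $r$ the *surviving rank*. It does not depend on the width or the initialization. The proofs are in Appendices A and B.

## 5 The Rank Law

Let $\nu=\frac1{2n}\sum_i(\delta_{s_i}+\delta_{-s_i})$ be the symmetrized spectrum of the teacher. For unknowns $\rho\in[0,1]$ and $y\ge0$, set

$$
z=\omega+\frac{\theta\rho}{2},\qquad D(s)=\sqrt{(z-s)^2+y^2},
$$

and consider

$$
\boxed{\;\rho=1-\int\frac{z-s}{D(s)}\,d\nu(s),\qquad 
\int\frac{d\nu(s)}{D(s)}\le\frac2\theta\ \text{ with equality if }y>0.\;}\tag{3}
$$

**Theorem 5.1 (main theorem).** *System (3) has exactly one solution. For every $S>0$ there is a sequence $\varepsilon_n\to0$ such that, for all teachers and parameters with $\max(\|M\|,\omega)\le S\theta$,*

$$
\Big|\frac rn-\rho\Big|\le\varepsilon_n,\qquad 
\Big|\frac1n\sum_{k\le r}\gamma_k-\Big(\int D\,d\nu-\frac{y^2}\theta-z+\frac{\theta\rho^2}4\Big)\Big|\le\theta\varepsilon_n .
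$$

*The first bound also holds for the number of strictly positive exponents.*

The proof is in Appendix C. With Theorem 4.2, it gives the rank and the average nuclear norm of the trained network.

**Two phases.** When $y=0$, the fraction $\rho$ counts the teacher's singular values above $z$. This threshold rises with the number of surviving modes, so the modes compete. When $y>0$, the threshold is smoothed over a width $y$, and null directions of the teacher contribute to the rank.

**Idea of the proof.** Sums of Lyapunov exponents are growth rates of volumes, and volume may be measured in any metric $w$. For fixed $w$, the drift of the log-volume depends on the current state. We let $w$ respond to the state by solving an optimization problem. Its optimality conditions bound the drift at every state, so no knowledge of the stationary distribution is needed. Two choices of objective give matching upper and lower bounds.

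## 6 Applications

The statements below concern $\rho$, and hence $r/n$ up to $\varepsilon_n$. A *flat teacher* has $\alpha n$ singular values equal to $s>0$ and the others zero, with $\alpha>0$.

**Recovering the teacher's rank.** Setting $y=0$ in (3) shows that a fl at teacher has $\rho=\alpha$ whenever

$$
z=\omega+\frac{\theta\alpha}2<s\qquad\text{and}\qquad
\frac\theta2\Big(\frac{\alpha s}{s^2-z^2}+\frac{1-\alpha}{z}\Big)\le1 .
$$

The rank is thus locked to that of the teacher over a range of noise levels. For example, with $\alpha=3/4$ and $\omega=0$, this plateau is $\theta\le4s/3$. However strong the teacher is, the plateau requires $\omega>\theta(1/2-\alpha)$.

**Retaining full rank.** Note that $z>0$ always, since $z=0$ would give $\rho=0$ by definition and $\rho=1$ by (3). If $y>0$, pairing $s$ with $-s$ shows that the first integral in (3) is positive. Hence $\rho=1$ if and only if, with $z=\omega+\theta/2$,

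$$
s_n>z\qquad\text{and}\qquad\frac{\theta}{2n}\sum_i\frac{s_i}{s_i^2-z^2}\le1 .
$$

For $M=sI$ and $\omega=0$, the condition is $n\sigma^2\le(\sqrt5-1)s$. The independent-mode condition $\sigma^2<2s$ overestimates the tolerable noise by a factor of order $n$.

**More noise can raise the rank.** Substituting the second relation of (3) into the first gives

$$
\rho\ge\frac12-\frac\omega\theta+\frac12\int\frac{s}{D(s)}\,d\nu(s),
$$

with equality if $y>0$. The integral is positive for $M\neq0$, because $D(s)<D(-s)$ for $s>0$.

Take $\omega=0$ and a flat teacher with $\alpha<1/2$. Then $\rho>1/2$. Since $y=0$ would give $\rho\le\alpha$, we have $y>0$ and

$$
\rho=\frac12+\frac{\alpha s}4\Big(\frac1{D(s)}-\frac1{D(-s)}\Big).
$$

As $\theta\to0$, both $y$ and $z$ are at most $\theta/2$, so $D(\pm s)\to s$. As $\theta\to\infty$, we have $z\ge\theta/4$, so $D(\pm s)\to\infty$. Thus $\rho$ exceeds $1/2$ at every noise level and tends to $1/2$ at both extremes. In large networks, raising the learning rate can therefore increase the surviving rank.

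## 7 Discussion

We obtained the rank selected by label noise as an explicit function of the task. Balancedness plays two roles. Its decay makes the network asymptotically a Riccati system, and it removes a term from the drift of the log-volume.

The results have three limitations. They concern the diffusion (1), rather than discrete updates or minibatch noise. The closed form has an $o(n)$ error, although Theorem 4.2 is exact in every dimension. Finally, for unequal dimensions or anisotropic data the imbalance no longer obeys a closed equation, and those cases remain open.

## A Appendix: Exact Dynamics

Throughout the appendices, $B$ is extended to negative times.

**Proof of Lemma 4.1.** Equation (1) reads $dQ=dF\,Q-K(W)Q\,dt$. Since $2K(W)=QQ^T-JQQ^TJ$, this is the second equation of (2).

We have $K(A)J=-JK(A)$ and $K(dB)^2=nI\,dt$. Itô's formula therefore gives $d\Delta=-(2\omega+n\sigma^2)\Delta\,dt$. The same calculation applies to $G^TJG$. Lemma A.1 below excludes explosion.

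If $\Delta(0)=\lambda I$, put $P=G_\lambda^{-1}Q$. Then $(PP^T)'=-PP^TG_\lambda^TG_\lambda PP^T$, and the stated formula is the solution of this Riccati equation. ∎

In general, $G^{-1}Q$ solves an ordinary differential equation along each noise path. Variation of constants gives

$$
Q(t)=G(t,u)Q(u)\Psi(u,t)+\tfrac12\int_u^tG(t,s)JQ(s)\Delta(s)\Psi(s,t)\,ds,\tag{4}
$$

where $\partial_t\Psi(s,t)=-\frac12\Psi(s,t)Q^TQ(t)$ and $\Psi(s,s)=I$. In particular, $\|\Psi\|\le1$.

Let $\ell(t)=\sup\{\|G(s,s')\|:s,s'\in[t-1,t]\}$. This process is stationary and ergodic with integrable logarithm, and $\ell(t)=e^{o(t)}$ almost surely.

**Lemma A.1.** *For $t\ge1$, $\|Q(t)\|^2\le2n\,\ell(t)^6(1+\|\Delta(0)\|)$.*

*Proof.* On $[t-1,t]$, put $u(s)=\|G(s,t-1)^{-1}Q(s)\|_F^2$. By (2), and because $Q$ has rank at most $2n$,

$$
u'\le-\frac{u^2}{2n\ell^2}+\ell^2\|\Delta(0)\|u .
$$

This excludes explosion. Comparison with the supersolution $2n\ell^2\big(\ell^2\|\Delta(0)\|+1/(s-t+1)\big)$, together with $\|Q\|^2\le\ell^2u$, gives the bound. ∎

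**Lemma A.2.** *For every $k$, $|s_k(W)-\frac12s_k(Q)^2|\le\frac32\|\Delta\|$.*

*Proof.* Let $A=W_1W_1^T$. The numbers $s_k(W)^2$ are the eigenvalues of $A^{1/2}(A+\Delta)A^{1/2}$, which lies between $A^2-\|\Delta\|A$ and $A^2+\|\Delta\|A$. By Courant–Fischer, $|s_k(W)-s_k(A)|\le\|\Delta\|$. Finally, $\frac12Q^TQ=A+\frac12\Delta$. ∎

## B Appendix: The Surviving Rank

### B.1 Facts about the linear flow

**Oseledets' theorem** (Arnold, 1998, Chapters 3–4). There are stationary rank-$r$ projectors $\Pi(t)$ with $G(t,s)\Pi(s)=\Pi(t)G(t,s)$. Their ranges $E(t)$ carry the nonnegative exponents, and volumes in $E(t)$ grow at rate $\gamma_1+\dots+\gamma_r$. There is $\kappa\in(0,c]$ such that, for each $\varepsilon>0$, an almost surely finite $C$ satisfies

$$
\|G(t,s)(I-\Pi(s))\|\le Ce^{-\kappa(t-s)+\varepsilon t},\qquad
\|G(s,t)\Pi(t)\|\le Ce^{\varepsilon t}\quad(0\le s\le t).\tag{5}
$$

Let $E_+(t)\subseteq E(t)$ carry the positive exponents. Then $\|G(0,t)|_{E_+(t)}\|\to0$, and the process $\xi(t)=\int_{-\infty}^t\|G(s,t)|_{E_+(t)}\|^2ds$ is finite, stationary and ergodic.

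**Support** (Stroock and Varadhan, 1972). The support of $G(1,0)$ contains $e^{-c}e^{K(A)}$ for every $A$. The matrices $K(A)$ generate the Lie algebra $\mathfrak{so}(n,n)$.

**Exterior powers** (Fulton and Harris, 1991, Lectures 19 and 23). Call a plane with basis $V$ *isotropic* if $V^TJV=0$. Under $\mathfrak{so}(n,n)$, the space $\wedge^k\mathbb R^{2n}$ is irreducible for $k<n$. For $k=n$ it has two irreducible summands, spanned by the two families of isotropic $n$-planes. Two such planes belong to the same family exactly when their intersection has even codimension in each.

**Growth of fixed vectors** (Furstenberg and Kifer, 1983). Consider an i.i.d. product of invertible matrices that, together with their inverses, have log-integrable norms. If their support acts irreducibly, every fixed nonzero vector almost surely grows at the top exponent.

This applies to each irreducible space above. In particular, for every $k\le n$, the volume of some isotropic $k$-plane grows under $G$ at rate $\gamma_1+\dots+\gamma_k$.

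### B.2 Three lemmas

Let $\mathcal S$ be the event that all three conclusions of Theorem 4.2 hold. It depends only on the path of $Q$ and is invariant under time shifts.

**Lemma B.1.** *There is an almost surely finite $C_*$, depending only on the noise, such that $\mathcal S$ holds whenever $\|Q(0)\|\le1$ and $s_r(\Pi(0)Q(0))\ge C_*\|\Delta(0)\|>0$. If $r=0$, the last condition is omitted.*

*Proof.* Constants $C$ depend on the noise and on a small $\varepsilon$, but not on $Q(0)$. Lemma A.1, and its differential inequality on $[0,1]$, give $\|Q(t)\|\le Ce^{\varepsilon t}$. Then (4) and (5) give

$$
\|(I-\Pi)Q(t)\|\le Ce^{-\kappa t/2}.\tag{6}
$$

With Lemma A.2, this proves the exponential decay in part 1 and settles the case $r=0$.

Let $\Phi(0)$ be an orthonormal basis of $E(0)$ and put $\Phi(t)=G(t,0)\Phi(0)$. Write $\Pi Q=\Phi P$ with $P\in\mathbb R^{r\times h}$. By (2) and (6),

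$$
P'=-\tfrac12P(P^T\Phi^T\Phi P+R)+\tfrac12\Phi^+\Pi JQ\Delta,\qquad\|R\|\le Ce^{-\kappa t/3},
$$

where $+$ denotes the pseudoinverse. Put $H=(PP^T)^{-1}$ and $m(t)=s_r(\Pi Q)=\|H^{1/2}\Phi^+\|^{-1}$. Differentiation gives

$$
-e(t)H\preceq H'-\Phi^T\Phi\preceq e(t)H,\qquad e(t)=\|R\|+\frac{\|\Pi JQ\Delta\|}{m(t)}.\tag{7}
$$

Let $\Lambda=1+\int_0^\infty Ce^{-\kappa t/3}dt$. As long as $\int_0^te\le\Lambda$, we have $H(t)\preceq e^\Lambda\big(H(0)+\int_0^t\Phi^T\Phi\big)$. Thus, for $v\in E(t)$,

$$
|H^{1/2}\Phi^+v|^2\le e^\Lambda\Big(m(0)^{-2}|G(0,t)v|^2+\int_0^t|G(s,t)v|^2ds\Big).\tag{8}
$$

Since $m(0)\le C$, (5) and (8) imply $m(t)^{-1}\le Ce^{2\varepsilon t}/m(0)$. Because $\Delta$ decays at rate $2c$, the second term of $e$ has integral at most $C\|\Delta(0)\|/m(0)$. This is at most $1/2$ for a suitable $C_*$. By continuity, $\int_0^te<\Lambda$ for all $t$.

Now (8) holds for all time, and (5) holds for every $\varepsilon$. Hence $s_k(\Pi Q)=e^{o(t)}$ for $k\le r$. With (6) and Lemma A.2, this completes part 1.

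By (7), $(\log\det H)'=\|\Pi Q\|_F^2+O(e(t))$. On the other hand,

$$
\log\det H=\log\det\Phi^T\Phi-2\sum_{k\le r}\log s_k(\Pi Q)=2t\sum_{k\le r}\gamma_k+o(t).
$$

Since $\|W\|_*=\frac12\|\Pi Q\|_F^2+o(1)$, part 2 follows.

Finally, restrict (8) to $E_+(t)$. Courant–Fischer gives $s_k(\Pi Q)^{-2}\le C'(1+\xi(t))$ whenever $\gamma_k>0$, where $C'$ may depend on $m(0)$. The ergodic theorem for $\xi$ gives part 3. ∎

**Lemma B.2.** *If $r\ge1$, there is $b>0$ such that every fixed $Q$ with $\operatorname{rank}\Delta\ge n$ satisfies*

$$
\Pr\big[s_r(\Pi(0)Q)\ge b\,s_n(\Delta)/\|Q\|\big]\ge3/4 .
$$

*Proof.* Let the columns of $U$ be orthonormal eigenvectors of $\Delta$ for its $r$ eigenvalues of largest modulus. Factor $QU=VT$, where $V$ has orthonormal columns, and put $a=\|V^TJV\|$. The identity $U^T\Delta U=T^TV^TJVT$ gives $a\,s_r(T)\ge s_n(\Delta)/\|Q\|$.

Let $v\in\wedge^r\mathbb R^{2n}$ be the wedge of the columns of $V$, and write $\Pi=\Pi(0)$. Then

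$$
s_r(\Pi Q)\ge s_r(T)\,\frac{|(\wedge^r\Pi)v|}{\|\Pi\|^{r-1}} .
$$

Because $\gamma_r>\gamma_{r+1}$, the top exponent on $\wedge^r\mathbb R^{2n}$ is simple. A vector attains it exactly when $\wedge^r\Pi$ does not annihilate that vector. Exactly one irreducible summand $\mathcal H$ carries this exponent, and $\wedge^r\Pi$ vanishes on the other summand, if there is one.

Each fixed unit vector $u\in\mathcal H$ almost surely has $(\wedge^r\Pi)u\ne0$. Compactness and Fatou's lemma give

$$
\sup_u\Pr[|(\wedge^r\Pi)u|\le\varepsilon]\to0\qquad(\varepsilon\to0).
$$

It therefore suffices to show that the component of $v$ in $\mathcal H$ has norm at least $a/2$. For $r<n$, that norm is $1$.

For $r=n$, rotate the columns of $V$ to diagonalize $V^TJV$. They become $(\sin\phi_i\,p_i;\ \cos\phi_i\,q_i)$, with orthonormal bases $(p_i)$ and $(q_i)$ of $\mathbb R^n$, and $a=\max_i|\cos2\phi_i|$. Expand $v$ in the vectors $(\pm p_i;q_i)/\sqrt2$. Each resulting wedge is an isotropic $n$-plane whose family is given by the parity of its minus signs. The two components of $v$ therefore have squared norms

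$$
\tfrac12\Big(1\pm\prod_i\sin2\phi_i\Big)\ge\tfrac12\big(1-\sqrt{1-a^2}\big)\ge a^2/4.\qquad∎
$$

**Lemma B.3.** *Almost surely, $\liminf_{T\in\mathbb N}\|Q(T)\|=0$.*

*Proof.* By Lemma A.1 and ergodicity, there is $R_0$ such that $\|Q(T)\|\le R_0$ infinitely often. At those times $Q(T)$ approaches the compact set $\mathcal K=\{\|Q\|\le R_0,\ \Delta=0\}$.

For $Q\in\mathcal K$, we have $W_2=OW_1^T$ for an orthogonal $O$. Hence $K(O)Q=Q$ and $e^{-uK(O)}Q=e^{-u}Q$. By the support theorem, $\Pr[\|G(1,0)Q\|<\varepsilon]>0$. This probability is lower semicontinuous in $Q$, so it is bounded away from zero near $\mathcal K$.

The conditional Borel–Cantelli lemma now gives $\|G(T+1,T)Q(T)\|<\varepsilon$ infinitely often. By (4), $\|Q(T+1)\|\le\|G(T+1,T)Q(T)\|+o(1)$. ∎

### B.3 Proof of Theorem 4.2

Choose $C_0$ with $\Pr[C_*\le C_0]\ge3/4$. By (2) and A3, the ratio $s_n(\Delta)/\|\Delta\|$ is a positive constant in time. Lemmas B.1 and B.2 and the Markov property therefore give

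$$
\Pr[\mathcal S\mid Q(s),\,s\le T]\ge1/2
$$

whenever $\|Q(T)\|$ is below a fixed positive number. By Lemma B.3, this happens at infinitely many integer times. By Lévy's zero-one law, the conditional probability converges to $\mathbf 1_{\mathcal S}$. Hence $\Pr[\mathcal S]=1$. ∎

## C Appendix: Proof of the Rank Law

Rescale time so that $\theta=1$. Then $\sigma^2=1/n$ and $\|M\|,\omega\le S$. Write $K=K(M)$, with eigenvalues $f_1,\dots,f_{2n}$ equal to $\pm s_i$. Let $\langle\cdot\rangle$ denote the trace divided by $2n$, or the mean of a vector of length $2n$.

We fix $L\ge16S+2$, let $n\to\infty$, and finally let $L\to\infty$. Constants $C$ depend only on $S$, and $C_L$ also on $L$. All $o(1)$ terms are uniform in $M$, $\omega$ and $k$.

### C.1 The equations

Define

$$
\Omega(z)=\max_{y\ge0}\Big\{\big\langle\sqrt{(f-z)^2+y^2}\big\rangle-y^2\Big\}.
$$

The objective is strictly concave in $y^2$. Its unique maximizer is characterized by the second relation of (3), which also forces $D(f_i)>0$ for all $i$.

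The function $\Omega$ is convex and even. By Danskin's theorem it is differentiable, with $\Omega'(z)=\langle(z-f)/D\rangle$. Thus (3) is equivalent to $\rho=1-\Omega'(\omega+\rho/2)$. The right side is continuous, nonincreasing and valued in $[0,1]$, so there is exactly one solution.

From now on $(\rho,y,z)$ denotes this solution. Put

$$
x_*=\rho/2,\qquad \pi_i^*=\tfrac12\Big(1+\frac{f_i-z}{D(f_i)}\Big).
$$

Using (3) and $\langle f\rangle=0$, we obtain

$$
\langle\pi^*\rangle=x_*,\qquad
\big\langle\sqrt{\pi^*(1-\pi^*)}\big\rangle=y,\qquad
2\langle f\pi^*\rangle+y^2=\Omega(z)-z(1-2x_*).\tag{9}
$$

### C.2 Volumes in a variable metric

Fix $k\le n$ and put

$$
x=\frac k{2n},\qquad A_k=\frac1n\sum_{i\le k}(\gamma_i+c).
$$

Let $V(0)$ span an isotropic $k$-plane of maximal growth rate, and put $V(t)=e^{ct}G(t,0)V(0)$. This plane stays isotropic and solves the Stratonovich equation $dV=K(M\,dt+\sigma\circ dB)V$.

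For $L^{-1}I\preceq w\preceq LI$, define

$$
v_w=\log\det(V^TwV),\qquad X=V(V^TwV)^{-1}V^T,\qquad Y=w-wXw .
$$

Then $v_w/(2nt)\to A_k$. Moreover, $0\preceq X\preceq w^{-1}$ and $\langle Xw\rangle=x$. For $k=0$, take $v_w=0$ and $X=0$.

**Lemma C.1.** *The quadratic variation of $v_w$ grows at rate at most $C_L$. Its drift is $2n\,\mathsf h(V,w)$, up to an error of at most $C_L$, where*

$$
\mathsf h(V,w)=x(1-x)+2\langle KXw\rangle+\langle JXw\rangle^2+\langle X\rangle\langle Y\rangle .
$$

*Proof.* Put $P=Xw$. Along $V\mapsto e^{uZ}V$ with $Z$ symmetric, the first derivative of $v_w$ at $u=0$ is $2\operatorname{tr}(ZP)$. Half of its second derivative is

$$
\operatorname{tr}\big(ZPZ(I-P)\big)+\operatorname{tr}(ZXZY).
$$

Let $Z_{ab}=K(e_ae_b^T)$. For matrices $A$ and $A'$ split into $n\times n$ blocks,

$$
\sum_{a,b}\operatorname{tr}(Z_{ab}AZ_{ab}A')=\tfrac12\big[\operatorname{tr}A\operatorname{tr}A'-\operatorname{tr}(JA)\operatorname{tr}(JA')\big]+\operatorname{tr}(A_{12}^TA'_{12})+\operatorname{tr}(A_{21}^TA'_{21}).
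$$

Apply this to $(P,I-P)$ and to $(X,Y)$, and multiply by $\sigma^2=1/n$. The last two terms contribute at most $C_L$. We have $\operatorname{tr}J=0$, and isotropy gives $\operatorname{tr}(JX)=0$. This yields the drift.

The quadratic variation rate is $4\sigma^2\sum_{a,b}\operatorname{tr}(Z_{ab}P)^2\le8\sigma^2\|P\|_F^2\le C_L$. ∎

Let $\mathcal W$ consist of the matrices $L^{-1}I\preceq w\preceq LI$ in a linear space of symmetric matrices that contains $I$ and has dimension at most $3n$. Let $\varphi$ be a smooth function on $\mathcal W$. Assume that its first two derivatives along every segment of $\mathcal W$, parametrized by $[0,1]$, are bounded by $C_Ln$. The function $v_w$ has this property too.

Call an isotropic $V$ and a $w\in\mathcal W$ a *$(\pm,\varepsilon)$-critical pair* if

$$
\pm\big\langle(X-\nabla\varphi(w))(w'-w)\big\rangle\le\varepsilon\quad\text{for all }w'\in\mathcal W .
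$$

**Lemma C.2.** *For $\varepsilon=C_Ln^{-1/8}$,*

$$
\inf_{(-,\varepsilon)\text{-critical}}\mathsf h-o(1)\le A_k\le\sup_{(+,\varepsilon)\text{-critical}}\mathsf h+o(1).
$$

*Proof.* Put $u_w=\pm(v_w-\varphi(w))$ and $\beta=\sqrt n$. Define

$$
\psi=\pm\frac1\beta\log\int_{\mathcal W}e^{\beta u_w}\,dw,
$$

and let $\mu_V$ be the probability measure on $\mathcal W$ with density proportional to $e^{\beta u_w}$.

The difference $\psi-v_I$ is bounded in time, so $\psi/(2nt)\to A_k$. By Itô's formula and Lemma C.1, the drift of $\psi$ is $2n\int\mathsf h\,d\mu_V$, up to an error of $C_L\beta=o(n)$. Its martingale part is $o(t)$. Since $|\mathsf h|\le C_L$, it remains to show that $\mu_V$ gives mass $1-o(1)$ to critical pairs, uniformly in $V$.

Put $\delta=n^{-1/4}$, and shrink $\mathcal W$ by the factor $\delta$ towards a maximizer of $u_w$. The resulting set has relative volume at least $\delta^{3n}$, and on it $u_w\ge\max u-C_L\delta n$. Therefore

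$$
\mu_V\{u_w<\max u-2C_L\delta n\}\le\delta^{-3n}e^{-C_L\beta\delta n}=o(1).
$$

For any other $w$, move a fraction $\sqrt\delta$ of the way to $w'$. Taylor's formula bounds the derivative of $u_w$ in the direction $w'-w$ by $3C_L\sqrt\delta\,n$. The gradient of $v_w$ in $w$ is $X$, so the pair is critical. ∎

### C.3 Upper bound

We prove that, for every $k\le n$,

$$
A_k\le x(1-x)+\Omega(z)-z(1-2x)+C/L+o(1).\tag{10}
$$

The singular vector pairs of $M$ split $\mathbb R^{2n}$ into $n$ orthogonal planes, each invariant under $K$ and $J$. Let $\mathcal W$ consist of matrices that are block diagonal for this splitting, and take $\varphi(w)=\frac12\log\det(I+w^2)$. Put

$$
q=\nabla\varphi=w(I+w^2)^{-1},\qquad p=qw .
$$

**Step 1: criticality determines the blocks of $X$.** Consider a $(+,\varepsilon)$-critical pair. Let $\Theta$ be the block-diagonal part of $X-q$, with positive and negative parts $\Theta_\pm$. Choose $w'$ equal to $L$ on the range of $\Theta_+$ and to $L^{-1}$ on its orthogonal complement. This gives

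$$
\langle\Theta_+(L-w)\rangle+\langle\Theta_-(w-L^{-1})\rangle\le\varepsilon.\tag{11}
$$

Each $2\times2$ block contributes a nonnegative defect to the left side.

Suppose a block has zero defect. Then $w=L$ on the range of $\Theta_+$ and $w=L^{-1}$ on the range of $\Theta_-$. Since $0\preceq X\preceq w^{-1}$, we get $\|\Theta_+\|\le L^{-3}$ and $\|\Theta_-\|\le L^{-1}$. On such a block,

$$
\|\Theta\|+\|\Theta w\|+\|w\Theta w\|\le3/L .
$$

The possible blocks of $(w,X)$ form a compact set, on which this sum and the defect are continuous. Hence, on every block, the sum is at most $4/L$ plus $C_L$ times the defect.

All traces in $\mathsf h$ involve only the diagonal blocks of $X$. Averaging over blocks and using (11) and $w-wqw=q$, we obtain, up to errors of $C/L+o(1)$,

$$
\langle p\rangle=x,\qquad 
\mathsf h=x(1-x)+2\langle Kp\rangle+a^2+b^2,\qquad a=\langle Jp\rangle,\quad b=\langle q\rangle .
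$$

**Step 2: an algebraic bound.** The matrix $U=2p-I+2iq$ is unitary. Since $\langle K\rangle=\langle J\rangle=0$,

$$
2\langle Kp\rangle+a^2+b^2=\operatorname{Re}\big\langle(K+aJ-z-ib)U\big\rangle-(a^2+b^2)-z(1-2\langle p\rangle).
$$

The first term is at most the mean singular value of $K+aJ-z-ib$. The matrix $K+aJ$ is the shifted Riccati matrix of Dominé et al. (2025) with $\lambda=2a$, and its eigenvalues are $\pm\sqrt{s_i^2+a^2}$. For every $s\ge0$,

$$
\sum_\pm\sqrt{\big(z\pm\sqrt{s^2+a^2}\big)^2+b^2}\le\sum_\pm\sqrt{(z\pm s)^2+a^2+b^2}.
$$

Indeed, the two radicands have the same sum on both sides, and their product is smaller on the left by $4z^2a^2$. The definition of $\Omega$ now gives

$$
2\langle Kp\rangle+a^2+b^2\le\Omega(z)-z(1-2\langle p\rangle).
$$

Since $z\le S+1/2$, Lemma C.2 yields (10).

### C.4 Lower bound

Take $k=\lceil2nx_*\rceil$. We prove that

$$
A_k\ge x_*(1-x_*)+\Omega(z)-z(1-2x_*)-CL^{-1/4}-o(1).\tag{12}
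$$

Let $\mathcal W$ consist of matrices that are diagonal in an eigenbasis of $K$, and take $\varphi(w)=\sum_i\pi_i^*\log w_i$. Put $\pi_i=X_{ii}w_i\in[0,1]$. Then $\langle\pi\rangle=x$, and dropping the square in $\mathsf h$ gives

$$
\mathsf h\ge x(1-x)+2\langle f\pi\rangle+\langle\pi/w\rangle\langle(1-\pi)w\rangle.\tag{13}
$$

Let $m=\langle(\pi^*-\pi)_+\rangle$. Since $0\le x-x_*\le1/(2n)$,

$$
\langle(\pi-\pi^*)_+\rangle\ge m,\qquad\langle|\pi-\pi^*|\rangle\le2m+1/(2n).
$$

For a $(-,\varepsilon)$-critical pair, choose $w_i'=L^{-1}$ where $\pi_i>\pi_i^*$ and $w_i'=L$ elsewhere. This gives

$$
\Big\langle(\pi-\pi^*)_+\Big(1-\frac1{Lw}\Big)\Big\rangle+\Big\langle(\pi^*-\pi)_+\Big(\frac Lw-1\Big)\Big\rangle\le\varepsilon .
$$

Both terms are nonnegative. The first gives $\langle\pi/w\rangle\ge L(m-\varepsilon)$. Multiplying the entries of the second by $w_i\le L$ gives $\langle(\pi^*-\pi)_+(L-w)\rangle\le L\varepsilon$, and hence $\langle(1-\pi)w\rangle\ge L(m-\varepsilon)$.

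If $m\ge L^{-1/2}$, the product in (13) is at least $L/4\ge4S+1/4$ for large $n$. Since $|f_i|\le S$ and $y\le1/2$, it follows that

$$
\mathsf h\ge x(1-x)+2\langle f\pi^*\rangle+y^2 .
$$

If $m<L^{-1/2}$, we use Cauchy–Schwarz and the inequality $\big|\sqrt{u(1-u)}-\sqrt{u'(1-u')}\big|\le\sqrt{|u-u'|}$. They give

$$
\langle\pi/w\rangle\langle(1-\pi)w\rangle\ge\big\langle\sqrt{\pi(1-\pi)}\big\rangle^2\ge y^2-\langle|\pi-\pi^*|\rangle^{1/2}.
$$

Also $|\langle f(\pi-\pi^*)\rangle|\le S\langle|\pi-\pi^*|\rangle$. So the same lower bound on $\mathsf h$ holds up to $CL^{-1/4}+o(1)$. In both cases, (9) and Lemma C.2 give (12).

### C.5 Conclusion

Put $B_k=\frac1n\sum_{i\le k}\gamma_i=A_k-(2\omega+1)x$ and $B_*=\Omega(z)-z+x_*^2$. Recall that $z=\omega+x_*$. Letting $L\to\infty$ after $n\to\infty$, the bounds (10) and (12) become

$$
B_k\le B_*-\Big(\frac k{2n}-x_*\Big)^2+o(1)\quad(0\le k\le n),\qquad 
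B_{\lceil2nx_*\rceil}\ge B_*-o(1).
$$

Both $r$ and the number of strictly positive exponents maximize $k\mapsto B_k$. By the two bounds, every maximizer satisfies $k/n=\rho+o(1)$ and $B_k=B_*+o(1)$. Restoring the scale $\theta$ proves Theorem 5.1. ∎
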